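\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{\textbf{Remark}}

\begin{document}

\title[Optimality of 1-Bit Embeddings]{Gaussian 1-Bit Embeddings Are Nearly Optimal \\ on Convex Sets, at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

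\begin{abstract}
We determine, up to a power of $\log(1/\delta)$, the number of bits needed to embed a convex subset of the sphere in the Hamming cube with additive error $\delta$. The result covers every convex set that is not of very low dimension. The answer is a function of the metric entropy of the set, and it is attained by Gaussian sign measurements of a net. No map does substantially better, even a nonlinear one designed for the set. The same holds for the metric induced by white noise before quantization. For connected sets, we prove a lower bound of mean width type in every metric that an isotropic 1-bit scheme can induce. It rests on the fact that Alon's rank bound survives a positive semidefinite perturbation of constant size.
\end{abstract}

\maketitle

\section{Introduction}

A random matrix reduces the dimension of a set of signals without using any of its structure. In linear sensing this has a price. A Gaussian matrix needs about $\delta^{-2}k$ rows to preserve distances in a $k$-dimensional subspace within a factor $1\pm\delta$, while an orthonormal basis of the subspace preserves them exactly with $k$ rows. This paper makes the same comparison when each measurement is a single bit. We show that the price then nearly disappears, not only for the worst set of a given size, but for each convex set separately.

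\subsection{Counting Bits}
Let $\Hm=\{\pm1\}^m$, and let $d_{\Hm}(a,b)$ be the fraction of coordinates in which $a$ and $b$ differ. The sphere $\Sp^{n-1}$ carries the normalized geodesic distance $d(x,y)=\frac1\pi\arccos\ip{x,y}$. The embeddings of 1-bit sensing \cite{BB,JLBB} have the form
\[\Phi^\eta_Ax=\sgn(Ax+\eta),\]
where $A\in\R^{m\times n}$ is standard Gaussian and $\eta\sim\mathcal N(0,\sigma^2I_m)$ is independent of $A$. Spencer \cite{Sp} observed that the noise acts by changing the metric on the sphere. The expected Hamming distance is
\[d^\sigma(x,y)=\tfrac1\pi\arccos\left(\tfrac{\ip{x,y}+\sigma^2}{1+\sigma^2}\right),\]
and on the set $\Sp^{n-1}_s$ of $s$-sparse unit vectors, order $\delta^{-2}s\log(en/s)$ measurements reproduce $d^\sigma$ within $\delta$. The case $\sigma=0$ is due to Bilyk and Lacey \cite{BL}.

The Restricted Isometry Property of \cite{Sp} makes sense for any map and any set. Given $K\subset\Sp^{n-1}$, we say $\Phi:K\to\Hm$ has the \textit{$(K,\delta,\sigma)$-RIP} if
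\[\sup_{x,y\in K}\left|d_{\Hm}(\Phi x,\Phi y)-d^\sigma(x,y)\right|\le\delta.\]
Let $m_\sigma(K,\delta)$ be the least $m$ for which such a map exists. The map need not come from hyperplanes, and it may depend on $K$ in any way.

Upper bounds are well understood. Plan and Vershynin \cite{PV} bounded $m_0(K,\delta)$ in terms of the Gaussian mean width $w(K)$, and conjectured that $\delta^{-2}w(K)^2$ hyperplanes are necessary and sufficient. Oymak and Recht \cite{OR} sharpened their bound. Bilyk and Lacey \cite[Theorem 1.14]{BL} showed that order $\delta^{-2}H(K)^2$ bits suffice, where the \textit{hemisphere width} $H(K)$ is the width of a Gaussian process with increments $\sqrt{d(x,y)}$. They proposed $H(K)$ as the governing quantity.

The lower bounds we know of are of two kinds. Dirksen, Mendelson and Stollenwerk \cite[Theorem 1.10]{DMS} treat every convex body, but only for Gaussian hyperplanes with uniform shifts. Dirksen and Strachan \cite{DS} adapt this to show that $\Phi^0_A$ can need $\delta^{-3}w(K)^2$ rows. Bounds that apply to arbitrary maps \cite{YCP,AK,LN} concern finite sets constructed to be hard. Neither kind says whether a better code exists for a given set of signals.

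\section{Outline and Main Results}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. A set is \textit{$r$-separated} if its points are at mutual distance $d>r$. The largest size of an $r$-separated subset of $K$ is $N(K,r)$.

The first result, proved in Section~\ref{S:rank}, is about matrices. The case $G=0$ is Alon's theorem on perturbed identity matrices \cite{Al}. What is new is that $G$ may have full rank, and entries that are a fixed fraction of the diagonal of $B$, however small $\delta$ is.

\begin{thm}\label{T:rank}
There is an absolute constant $c_0>0$ with the following property. Let $\beta\ge10\delta>0$ and $M\ge R^2$. Let $B,G$ be real $M\times M$ matrices, with $G$ positive semidefinite, such that
\[\beta\le B_{ii}\le R\delta,\qquad G_{ii}\le c_0\beta,\qquad |B_{ij}-G_{ij}|\le\delta\quad(i\ne j).\]
Then $\rank B\gtrsim(\beta/\delta)^2\log M/\log R$.
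\end{thm}

Since noise changes the metric, one may hope that some other noise, or some other quantizer, produces a metric that is cheaper to embed. The next definition covers all of these at once.

\begin{defn}
A continuous function $\rho:[0,1]\to[0,1]$ is a \emph{1-bit profile} if for every $n$ there is a random function $\xi:\Sp^{n-1}\to\{\pm1\}$ with $\mathbb P(\xi(x)\ne\xi(y))=\rho(d(x,y))$.
\end{defn}

The metrics $d$ and $d^\sigma$ come from profiles. So does the metric of $\xi(x)=\chi(\ip{g,x}+\mu)$, for a standard Gaussian vector $g$, any Borel $\chi:\R\to\{\pm1\}$, and any independent noise $\mu$. In Section~\ref{S:connected} we prove a lower bound for every profile. It holds even if the measurements are real numbers.

\begin{thm}\label{T:connected}
There is an absolute constant $C_0$ with the following property. Let $K\subset\Sp^{n-1}$ be connected, let $\rho$ be a 1-bit profile, and suppose $f:K\to\R^m$ satisfies
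\[\left|\,\|f(x)-f(y)\|^2-\rho(d(x,y))\right|\le\delta\qquad(x,y\in K).\]
Let $0<r\le\frac12$ and $R=\rho(r)/\delta$. If $R\ge C_0$ and $N(K,r)\ge R^3$, then
\[m\gtrsim\frac{\rho(r)^2\log N(K,r)}{\delta^2\log^2R}.\]
\end{thm}

This applies to a binary map through $f=\Phi/(2\sqrt m)$, for which $\|f(x)-f(y)\|^2=d_{\Hm}(\Phi x,\Phi y)$. One consequence is a form of the necessity half of the Plan--Vershynin conjecture, for connected sets and all maps. Structure below scale $\delta$ has to be ignored, since a cap of diameter $\delta$ needs one bit and may have huge width. So let $w_t(K)$ be the supremum of $\E\max_{x\in X}\ip{g,x}$ over $t$-separated sets $X\subset K$.

\begin{cor}\label{C:width}
There is an absolute constant $C$ such that if $K$ is connected, $\delta\le1/(2C_0)$ and $w_{C_0\delta}(K)^2\ge C\log^3(1/\delta)$, then
\[m_0(K,\delta)\gtrsim\frac{w_{C_0\delta}(K)^2}{\delta^2\log^4(1/\delta)}.\]
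\end{cor}

Our main theorem is proved in Section~\ref{S:convex}. Call $K$ \textit{convex} if it is the intersection of the sphere with a convex cone. For such sets the lower bound gains a factor $1/\rho(r)$, and then meets the Gaussian upper bound. From now on put
\[\kappa=\sqrt{1+\sigma^2},\qquad\eps=\kappa\delta,\qquad L=\log(1/\eps),\qquad\Ent(K,t)=\sup_{r\ge t}\ r\log N(K,r).\]

\begin{thm}\label{T:convex}
There is an absolute constant $C$ with the following property. Let $K\subset\Sp^{n-1}$ be convex, $\sigma\ge0$ and $\eps\le\frac12$. If $\Ent(K,C\eps)>CL\diam K$, then
\[\frac1{L^4}\cdot\frac{\Ent(K,C\eps)}{\kappa\delta^2}\ \lesssim\ m_\sigma(K,\delta)\ \lesssim\ L^2\cdot\frac{\Ent(K,\eps/8)}{\kappa\delta^2}.\]
The upper bound is attained, with probability at least $0.99$, by rounding to a net of $K$ and applying $\Phi^\eta_A$.
\end{thm}

By the inequalities of Sudakov and Dudley, $\Ent(K,t)$ is the largest squared hemisphere width of a $t$-separated subset of $K$, up to a factor $\log^2(2/t)$. So on convex sets the hemisphere width governs every binary embedding. Noise has exactly two effects: it divides the number of bits by $\kappa$, and it hides the scales below $\kappa\delta$.

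\begin{rem*}
Some hypothesis on the entropy is needed, because a great circle embeds with $O(1/\delta)$ bits; see \cite{BL2} for spheres of fixed dimension. Ours asks, roughly, that $K$ have dimension at least $C\log(1/\eps)$. We do not determine the correct powers of $L$, and the two sides of Theorem~\ref{T:convex} use scales that differ by a constant factor. We also do not know whether Theorem~\ref{T:connected} holds for arbitrary finite sets.
\end{rem*}

We end in Section~\ref{S:sparse} with the two standard signal classes. Neither is convex, but the same proof applies. Part (i) shows that the bound of \cite{Sp} is optimal among all maps, up to $L^2$, when the noise is bounded.

\begin{cor}\label{C:sparse}
There is an absolute constant $C$ such that the following hold for $\eps\le1/C$.
\begin{enumerate}
\item[(i)] If $2\le s\le n$ and $s\log(en/s)\ge CL$, then
\[\frac1{L^4}\cdot\frac{s\log(en/s)}{\kappa\delta^2}\lesssim m_\sigma(\Sp^{n-1}_s,\delta)\lesssim\frac{s\log(en/s)}{\kappa\delta^2}.\]
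For $\sigma\le1$, the factor $L^4$ may be replaced by $L^2$.
\item[(ii)] If $s\ge4$, $n\ge s/\eps^2$ and $K=\{x\in\Sp^{n-1}:\|x\|_1\le\sqrt s\}$, then
\[m_\sigma(K,\delta)\asymp\frac{s\log(e\eps^2n/s)}{\kappa^2\delta^3}.\]
\end{enumerate}
\end{cor}

\section{The Rank of Perturbed Identity Matrices}\label{S:rank}

\subsection{Hadamard Powers}
For a real $M\times M$ matrix $T$ and an integer $q\ge1$, define the norm
\[\|T\|_{2q}=\Big(M^{-2}\sum_{i,j}T_{ij}^{2q}\Big)^{1/2q}.\]
The next lemma is the argument of Welch \cite{We} and Alon \cite{Al}, stated as an inequality between a linear functional and a norm.

\begin{lm}\label{L:trace}
If $D$ is an integer with $D\ge\max(\rank T,q)$, then $M^{-1}\tr T\le\sqrt{6D/q}\,\|T\|_{2q}$.
\end{lm}

\begin{proof}
After multiplying rows by signs, we may assume that the diagonal is nonnegative. The matrix $U=(T_{ij}^q)$ has rank at most $\binom{D+q-1}{q}\le(6D/q)^q$. Applying Cauchy--Schwarz to its singular values gives $(\tr U)^2\le(6D/q)^q\sum_{i,j}U_{ij}^2$. Divide by $M^2$, take $2q$-th roots, and use $M^{-1}\tr T\le(M^{-1}\tr U)^{1/q}$.
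\end{proof}

In the rest of this section $M\ge R^2$ with $R\ge5$, and we fix
\[q=\left\lfloor\frac{\log M}{2\log R}\right\rfloor\ \ge\ \frac{\log M}{4\log R}.\]
Then $M^{-1/2q}\le1/R$. Treating the diagonal separately, we find
\begin{equation}\label{E:small}
|T_{ii}|\le R\delta\ \text{ and }\ |T_{ij}|\le\delta\ \ (i\ne j)\quad\Longrightarrow\quad\|T\|_{2q}\le2\delta.
\end{equation}

Section~\ref{S:convex} needs the following variant of Alon's theorem. The projected vectors are not assumed to be nearly orthogonal.

\begin{lm}\label{L:projection}
Let $\beta\ge5\delta>0$ and $M\ge R^2$. Suppose the vectors $F_1,\dots,F_M$ and an orthogonal projection $\Pi$ satisfy
\[\beta\le\|\Pi F_i\|^2,\qquad\|F_i\|^2\le R\delta,\qquad|\ip{F_i,F_j}|\le\delta\quad(i\ne j).\]
Then $\rank\Pi\gtrsim(\beta/\delta)^2\log M/\log R$.
\end{lm}

\begin{proof}
Let $B$ and $T$ be the Gram matrices of the $F_i$ and of the $\Pi F_i$. Both $T$ and $B-T$ are positive semidefinite. By the Schur product theorem, any entrywise product of copies of them has nonnegative sum of entries. Expanding $\sum_{i,j}(T_{ij}+(B-T)_{ij})^{2q}$ and using \eqref{E:small}, we get $\|T\|_{2q}\le\|B\|_{2q}\le2\delta$.

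Lemma~\ref{L:trace} with $D=\max(\rank\Pi,q)$ now gives $D\ge q\beta^2/(24\delta^2)$. This exceeds $q$, so $D=\rank\Pi$.
\end{proof}

\subsection{Main Rank Estimate}
We prove Theorem~\ref{T:rank}. The matrix $G$ cannot be subtracted from $B$ without losing control of the rank, so we subtract a random approximation of low rank. Such approximations are a standard source of upper bounds on approximate rank \cite{ALSV}. The error we introduce can be much larger than $\delta$. It is harmless because it decays at exactly the rate $\sqrt{q/D}$ that Lemma~\ref{L:trace} can absorb.

We use Bernstein's inequality \cite[Section 2.8]{Ve} in the following form. If $Y_1,\dots,Y_D$ are independent and centered with $\E e^{|Y_l|/b}\le2$, then for $p\ge1$ their average has $L^p$ norm $\lesssim b(\sqrt{p/D}+p/D)$.

Let $D=\max(\rank B,q)$. Take independent vectors $g_1,\dots,g_D\sim\mathcal N(0,G)$ in $\R^M$, and set
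\[\widetilde G=\frac1D\sum_{l=1}^Dg_lg_l^\top.\]
Each entry of $\widetilde G-G$ is an average of $D$ independent centered products of two Gaussians, each of variance at most $c_0\beta$. Bernstein's inequality applies with $b\lesssim c_0\beta$ and $p=2q\le2D$. Together with Jensen's inequality, it gives an absolute constant $C_1$ such that
\[\E\|\widetilde G-G\|_{2q}\le C_1c_0\beta\sqrt{q/D}.\]
Fix $c_0$ so that $c_0(1+\sqrt{12}\,C_1)\le\frac14$. By \eqref{E:small}, $\|B-G\|_{2q}\le2\delta$. Apply Lemma~\ref{L:trace} to $B-\widetilde G$, which has rank at most $2D$, and take expectations:
\[(1-c_0)\beta\le\E\,\frac{\tr(B-\widetilde G)}M\le\sqrt{\frac{12D}q}\left(2\delta+C_1c_0\beta\sqrt{\frac qD}\right).\]
Hence $\frac34\beta\le7\delta\sqrt{D/q}$, that is, $D\ge q\,(3\beta/28\delta)^2$. As $\beta\ge10\delta$, this exceeds $q$. So $D=\rank B$, and the theorem follows. \qed

\section{The RIP on Connected Sets}\label{S:connected}

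We turn to Theorem~\ref{T:connected}. Schoenberg's theorem \cite{Sch} states that if $h$ is continuous on $[-1,1]$ and $h(\ip{x,y})$ is a positive semidefinite kernel on every sphere, then $h$ is a power series with nonnegative summable coefficients. Applied to $\E\,\xi(x)\xi(y)=1-2\rho(d(x,y))$, it gives
\begin{equation}\label{E:series}
\rho(t)=\sum_{l\ge1}a_l\big(1-\cos^l(\pi t)\big),\qquad a_l\ge0,\quad\sum_la_l<\infty.
\end{equation}
In particular, $\rho$ is nondecreasing on $[0,\frac12]$. The triangle inequality along a great circle gives
\begin{equation}\label{E:subadd}
\rho(t+t')\le\rho(t)+\rho(t')\qquad(t+t'\le1).
\end{equation}
These are the only properties of $\rho$ that we use. The second separates 1-bit sensing from linear sensing. The function $1-\cos(\pi t)$ satisfies \eqref{E:series}, and $f(x)=x/\sqrt2$ realizes it with no error.

We also record that if finitely many real numbers satisfy $\sum_x\alpha_x=\sum_y\alpha'_y=0$, then
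\begin{equation}\label{E:polar}
\Big\langle\sum_x\alpha_xf(x),\sum_y\alpha'_yf(y)\Big\rangle=-\frac12\sum_{x,y}\alpha_x\alpha'_y\|f(x)-f(y)\|^2.
\end{equation}

The idea is to take short increments of $f$ at many separated points. The high degrees in \eqref{E:series} contribute almost nothing to the inner product of two different increments. By \eqref{E:subadd}, the low degrees carry only a small fraction of each increment, so they can play the role of $G$.

\smallskip
\emph{The increments.} Take an $r$-separated subset of $K$ of size $N(K,r)$. For each of its points $x$, at most one other lies within $r/2$ of $-x$, and this relation is symmetric. Deleting one point from each such pair leaves points $x_1,\dots,x_M$ with
\[M\ge\tfrac12N(K,r)\ge R^2,\qquad\tfrac r2\le d(x_i,x_j)\le1-\tfrac r2\quad(i\ne j).\]
Set
\[J=\lceil4r^{-2}\log R\rceil,\qquad Q=\lceil4/c_0\rceil,\qquad\theta=\frac1{Q\pi\sqrt J}\le\frac r8.\]
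Since $K$ is connected and has points farther than $r$ from $x_i$, there is $y_i\in K$ with $d(x_i,y_i)=\theta$. This is the only use of connectedness. Define
\begin{align*}
B_{ij}&=\ip{f(x_i)-f(y_i),\,f(x_j)-f(y_j)},\\
G_{ij}&=\frac12\sum_{l\le J}a_l\ip{x_i^{\otimes l}-y_i^{\otimes l},\,x_j^{\otimes l}-y_j^{\otimes l}}.
\end{align*}
Then $\rank B\le m$, and $G$ is positive semidefinite.

\smallskip
\emph{Off the diagonal.} By \eqref{E:series} and \eqref{E:polar}, $B_{ij}$ is within $2\delta$ of the series that defines $G_{ij}$, summed over all $l\ge1$. Let $i\ne j$, $u\in\{x_i,y_i\}$ and $v\in\{x_j,y_j\}$. Then $\frac r4\le d(u,v)\le1-\frac r4$. So for $l>J$,
\[|\ip{u,v}|^l\le\cos^J(\pi r/4)\le e^{-Jr^2/4}\le1/R.\]
Likewise $\cos^l(\pi r)\le\frac12$ for $l>J$, so \eqref{E:series} gives $\sum_{l>J}a_l\le2\rho(r)=2R\delta$. The terms with $l>J$ therefore total at most $4\delta$ in absolute value, and
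\[|B_{ij}-G_{ij}|\le6\delta\qquad(i\ne j).\]

\smallskip
\emph{On the diagonal.} For $l\le J$ we have
\[1-\cos^l(\pi\theta)\le\frac l{2Q^2J},\qquad1-\cos^l(\pi Q\theta)\ge1-e^{-l/2J}\ge\frac l{4J}.\]
Put $\beta=\rho(\theta)/2$. By these bounds and \eqref{E:subadd},
\[G_{ii}=\sum_{l\le J}a_l\big(1-\cos^l(\pi\theta)\big)\le\frac2{Q^2}\rho(Q\theta)\le\frac2Q\rho(\theta)\le c_0\beta.\]
Monotonicity and \eqref{E:subadd} also give $\rho(r)\le\lceil r/\theta\rceil\rho(\theta)$, and $r/\theta\lesssim\sqrt{\log R}$. Hence
\[\beta\gtrsim R\delta/\sqrt{\log R}.\]
If $C_0$ is large, then $\beta\ge60\delta$. Since $|B_{ii}-\rho(\theta)|\le\delta$ and $\rho(\theta)\le\rho(r)$, we have $\beta\le B_{ii}\le6R\delta$.

Theorem~\ref{T:rank}, with $6\delta$ in place of $\delta$, now gives $m\gtrsim R^2\log M/\log^2R$. This proves Theorem~\ref{T:connected}. \qed

\begin{proof}[Proof of Corollary~\ref{C:width}]
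Let $W$ be the supremum of $r^2\log N(K,r)$ over $C_0\delta\le r\le\frac12$. For a $C_0\delta$-separated set $X\subset K$, Dudley's inequality \cite[Section 8.1]{Ve} gives
\[\E\max_{x\in X}\ip{g,x}\lesssim\int_0^1\sqrt{\log N(X,t)}\,dt\lesssim\log(1/\delta)\sqrt W.\]
So some $r$ in this range has $r^2\log N(K,r)\gtrsim w_{C_0\delta}(K)^2/\log^2(1/\delta)$. If $C$ is large, the hypothesis forces $N(K,r)\ge\delta^{-3}$. Theorem~\ref{T:connected} then applies with $\rho(t)=t$.
\end{proof}

\section{The Noisy RIP on Convex Sets}\label{S:convex}

We will use the identity
\begin{equation}\label{E:arcsin}
d^\sigma(x,y)=\frac2\pi\arcsin\frac{\|x-y\|}{2\kappa}.
\end{equation}
For $0\le a\le1$ and $0\le u\le\frac\pi2$ we have $a\sin u\le\arcsin(a\sin u)\le au$. Therefore, if $d(x,y)=t$,
\begin{equation}\label{E:linear}
\frac t\kappa\Big(1-\frac{t^2}2\Big)\le d^\sigma(x,y)\le\frac t\kappa.
\end{equation}

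\subsection{The lower bound for a star of arcs}
Let $x_0\in\Sp^{n-1}$. Let $v_1,\dots,v_M$ be unit vectors orthogonal to $x_0$, with $\|v_i-v_j\|\ge\frac1{20}$ for $i\ne j$. A \textit{star of $M$ arcs of length $r$} is the union of the arcs
\[\gamma_i(t)=\cos(\pi t)x_0+\sin(\pi t)v_i,\qquad0\le t\le r.\]

\begin{prop}\label{P:star}
There is an absolute constant $C_2$ with the following property. Suppose $K$ contains a star of $M$ arcs of length $r\le\frac1{10}$, and let $R=r/\eps$. If $R\ge C_2$ and $M\ge R^3$, then
\[m_\sigma(K,\delta)\gtrsim\frac{r\log M}{\kappa\delta^2\log^4R}.\]
\end{prop}

Write $\lambda=r/\kappa=R\delta$. The gain over Theorem~\ref{T:connected} comes from showing that a set of $O(\lambda m)$ coordinates does a fixed share of the work on the star. To bound the size of that set with Lemma~\ref{L:projection}, we need vectors that are nearly orthogonal. We obtain them from differences of high order, using the smoothness of the distance between two different arcs.

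\begin{lm}\label{L:analytic}
There is an absolute constant $c_1>0$ with the following property. Let $r\le\frac1{10}$, $i\ne j$ and $t'\in[\frac r{100},r]$, and put $\psi(t)=d^\sigma(\gamma_i(t),\gamma_j(t'))$. Then for all $k\ge1$ and $t\in[\frac r{100},r]$,
\[|\psi^{(k)}(t)|\le5\lambda\,k!\,(c_1r)^{-k}.\]
\end{lm}

\begin{proof}
The entire function
\[u(z)=2-2\cos(\pi(z-t'))+\sin(\pi z)\sin(\pi t')\|v_i-v_j\|^2\]
equals $\|\gamma_i(z)-\gamma_j(t')\|^2$ for real $z$. We have $r^2\lesssim u(t)\le(2\pi r)^2$, and $|u'(z)|\lesssim r$ for $|z|\le2r$. So there is an absolute $c_1\le1$ such that $|u(z)-u(t)|\le u(t)/2$ on the disc $|z-t|\le c_1r$.

On this disc $\zeta=\sqrt u/(2\kappa)$ is analytic, with $|\zeta|\le\sqrt{3/2}\,\pi\lambda<\frac12$. By \eqref{E:arcsin}, $\psi$ extends to the disc as $\frac2\pi\arcsin\zeta$, whose modulus is at most $\frac4\pi|\zeta|\le5\lambda$. Cauchy's estimate finishes the proof.
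\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:star}]
Let $\Phi$ have the $(K,\delta,\sigma)$-RIP, and let $f=\Phi/(2\sqrt m)$. Let $\nu$ be the uniform probability on $\{1,\dots,m\}$. Fix a multiple $Q$ of $100$ with $Q\ge1/c_1$. Let $k$ be the least perfect square with $k\ge\log_2(5R)$, so that $k\lesssim\log R$. If $C_2$ is large, then
\begin{equation}\label{E:room}
(Qk+1)\delta\le0.01\lambda.
\end{equation}

\emph{Step 1: popular coordinates.} Let $S_i$ be the set of coordinates in which $\Phi x_0$ and $\Phi\gamma_i(r)$ differ. By \eqref{E:linear},
\[0.995\lambda-\delta\le\nu(S_i)\le\lambda+\delta\le1.01\lambda.\]
The endpoints of two arcs satisfy
\[d(\gamma_i(r),\gamma_j(r))=\tfrac2\pi\arcsin\left(\tfrac12\|v_i-v_j\|\sin\pi r\right)\le r\|v_i-v_j\|,\]
so $\nu(S_i\triangle S_j)\le\lambda\|v_i-v_j\|+\delta$. The average of $\|v_i-v_j\|^2$ over all $M^2$ pairs is at most $2$. Let $p=M^{-1}\sum_i1_{S_i}$. Since $2\nu(S_i\cap S_j)=\nu(S_i)+\nu(S_j)-\nu(S_i\triangle S_j)$,
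\[\int p^2\,d\nu=\frac1{M^2}\sum_{i,j}\nu(S_i\cap S_j)\ge0.995\lambda-\delta-\frac{\sqrt2\lambda+\delta}2\ge\frac\lambda4.\]
Let $P=\{p\ge\frac1{25}\}$, and let $\Pi$ be the projection of $\R^m$ onto the coordinates in $P$. As $\int p\,d\nu\le1.01\lambda$,
\begin{equation}\label{E:popular}
\rank\Pi=|P|\le26\lambda m.
\end{equation}
Moreover,
\[\frac1M\sum_i\nu(S_i\cap P)=\int_Pp\,d\nu\ge\int_Pp^2\,d\nu\ge\frac\lambda4-\frac{1.01\lambda}{25}\ge0.2\lambda.\]
Each term on the left is at most $1.01\lambda$. So at least $M/10$ indices $i$ have $\nu(S_i\cap P)\ge0.1\lambda$. Call these indices \textit{good}.

\emph{Step 2: one vector for each good arc.} Fix a good $i$, and divide $[0,r]$ into $Qk$ steps of length $\tau=r/(Qk)$. A coordinate \textit{flips} at a step if it takes different values under $\Phi\circ\gamma_i$ at the two ends of the step. By \eqref{E:linear}, the $\nu$-average number of flips is at most $\lambda+Qk\delta$. Every coordinate in $S_i$ flips an odd number of times. So the coordinates in $S_i$ that flip more than once have measure at most
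\[\tfrac12\big(\lambda+Qk\delta-\nu(S_i)\big)\le0.01\lambda,\]
by \eqref{E:room}. The coordinates whose only flip is in $[0,\frac r{50}]$ have measure at most $0.02\lambda+\delta$, and the same holds for $[\frac{49r}{50},r]$. Thus a subset of $P$ of measure at least $0.03\lambda$ flips exactly once, and does so in $[\frac r{50},\frac{49r}{50}]$.

Split this middle interval into fewer than $Q\sqrt k$ blocks of $\sqrt k$ consecutive steps. One block contains the only flip of each coordinate in a set $P_i\subset P$ with $\nu(P_i)\gtrsim\lambda/\sqrt k$. Let $t_i$ be the grid point $\lfloor k/2\rfloor$ steps before the start of this block. The window $[t_i,t_i+k\tau]$ contains the block and has length $r/Q\le r/100$. It therefore lies in $[\frac r{100},r]$. Define
\[F_i=2^{-k}\sum_{a=0}^k(-1)^a\binom ka f\big(\gamma_i(t_i+a\tau)\big).\]
The coefficients have sum $0$ and absolute sum $1$. Subtracting $f(x_0)$ from each term shows that $\|F_i\|^2\le\lambda+\delta\le2R\delta$.

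Suppose a coordinate has its only flip between $t_i+a\tau$ and $t_i+(a+1)\tau$. By summation by parts, that coordinate of $F_i$ has absolute value $2^{-k}\binom{k-1}a/\sqrt m$. For the coordinates in $P_i$ we have $0\le a-\lfloor k/2\rfloor<\sqrt k$, and then $2^{-k}\binom{k-1}a\gtrsim k^{-1/2}$ by Stirling's formula. Hence
\begin{equation}\label{E:mass}
\|\Pi F_i\|^2\gtrsim\nu(P_i)/k\gtrsim\lambda k^{-3/2}.
\end{equation}

\emph{Step 3: near orthogonality.} Let $i\ne j$ be good. Let $t'$ be a point of the window of $j$, and let $\psi$ be as in Lemma~\ref{L:analytic}. A $k$-th difference with step $\tau$ is at most $\tau^k$ times the supremum of the $k$-th derivative. Since $k\tau=r/Q\le c_1r$,
\[\Big|2^{-k}\sum_{a=0}^k(-1)^a\binom ka\psi(t_i+a\tau)\Big|\le2^{-k}\cdot5\lambda\Big(\frac{k\tau}{c_1r}\Big)^k\le2^{-k}\cdot5\lambda\le\delta.\]
Now expand $\ip{F_i,F_j}$ by \eqref{E:polar}. Replacing each squared distance by $d^\sigma$ changes the result by at most $\delta/2$. By the last display, what remains is at most $\delta/2$ in absolute value. So $|\ip{F_i,F_j}|\le\delta$.

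\emph{Step 4: the count.} If $C_2$ is large, the lower bound in \eqref{E:mass} is at least $5\delta$, and the number of good indices is at least $M/10\ge(2R)^2$. Apply Lemma~\ref{L:projection} with $2R$ in place of $R$. With \eqref{E:popular}, it gives
\[\lambda m\gtrsim\frac{\lambda^2}{k^3\delta^2}\cdot\frac{\log M}{\log R}.\]
Since $k\lesssim\log R$ and $\lambda=r/\kappa$, this is the claim.
\end{proof}

\subsection{Finding a star in a convex set}
We prove the lower bound in Theorem~\ref{T:convex}. Write $\Ent=\Ent(K,C\eps)$. Choose $r\ge C\eps$ such that $N=N(K,r)$ satisfies $r\log N\ge\Ent/2$. Then $r<\diam K\le1$, so the hypothesis gives $\log N\ge CL/2$. Also
\[4r\log N(K,4r)\le\Ent\le2r\log N,\]
so $N(K,4r)\le\sqrt N$. The balls of radius $4r$ about a maximal $4r$-separated subset cover $K$. Hence some $x_0\in K$ has within distance $4r$ an $r$-separated subset of $K$ of size at least $\sqrt N$.

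Remove from this subset the point $-x_0$ and any point within $r/2$ of $x_0$. At most two points are lost. Each remaining point has the form
\[x=\cos(\pi a)x_0+\sin(\pi a)v,\qquad\tfrac r2<a\le4r,\quad a<1,\]
with $v$ a unit vector orthogonal to $x_0$. By convexity, $K$ contains the arc from $x_0$ to $x$. There are $M\ge(\sqrt N-2)/7$ of these points whose values of $a$ lie in one interval of length $r/2$. Since $d(y,y')\le\frac12\|y-y'\|$ on the sphere, any two of them satisfy
\[r<d(x,x')\le|a-a'|+\tfrac12\sin(\pi a)\|v-v'\|\le\tfrac r2+2\pi r\|v-v'\|.\]
So $\|v-v'\|>\frac1{4\pi}>\frac1{20}$, and $K$ contains a star of $M$ arcs of length $r/10$.

For this star, $R=r/(10\eps)$ lies between $C/10$ and $e^L$. If $C$ is large, then $R\ge C_2$ and $M\ge N^{1/4}\ge R^3$. Proposition~\ref{P:star} gives
\[m_\sigma(K,\delta)\gtrsim\frac{r\log N}{\kappa\delta^2L^4}\ge\frac{\Ent}{2\kappa\delta^2L^4}.\]

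\subsection{The upper bound}
This part is standard and holds for any set. Rounding to a net before measuring is the device of \cite[Section 3.1]{BL}. We give the chaining argument in order to record the dependence on $\kappa$.

Let $r_j=2^{-j}$, and let $J$ be the index with $\eps/8<r_J\le\eps/4$. Put
\[N_j=N(K,r_j),\qquad\mathcal D=\sum_{j=1}^J\sqrt{r_j\log N_j}.\]
Choose nested sets $K_0\subset\dots\subset K_J$, where $K_j$ is a maximal $r_j$-separated subset of $K$. The set $K_0$ is a single point. For $x\in K$, let $x_J$ be a nearest point of $K_J$. Recursively, let $x_{j-1}$ be a point of $K_{j-1}$ nearest to $x_j$, with ties broken by a fixed rule.

\begin{prop}\label{P:upper}
There is an absolute constant $C_3$ such that for any $K\subset\Sp^{n-1}$, $\eps\le\frac12$ and $m\ge C_3\mathcal D^2/(\kappa\delta^2)$, the map $x\mapsto\Phi^\eta_Ax_J$ has the $(K,\delta,\sigma)$-RIP with probability at least $0.99$.
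\end{prop}

\begin{proof}
By \eqref{E:linear}, replacing $x,y$ by $x_J,y_J$ changes $d^\sigma$ by at most $\delta/2$. Set
\[Z(x,y)=d_{\Hm}(\Phi^\eta_Ax,\Phi^\eta_Ay)-d^\sigma(x,y),\]
and note that $Z(x_0,y_0)=0$. The increment $Z(x_j,y_j)-Z(x_{j-1},y_{j-1})$ is an average of $m$ independent centered variables. They are bounded by $2$ and have variance at most
\[d^\sigma(x_j,x_{j-1})+d^\sigma(y_j,y_{j-1})\le4r_j/\kappa.\]
There are at most $N_j^2$ such increments, and they vanish if $N_j=1$.

The expected maximum modulus of $T\ge2$ such averages, with variance at most $v$ per term, is $\lesssim\sqrt{v\log T/m}+\log T/m$; see \cite[Chapter 2]{BLM}. Since $\sum_j\log N_j\le\mathcal D^2/r_J$, summing over $j$ gives
\[\E\max_{x,y\in K_J}|Z(x,y)|\lesssim\frac{\mathcal D}{\sqrt{\kappa m}}+\frac{\mathcal D^2}{\kappa\delta m}.\]
For large $C_3$ the left side is at most $\delta/200$, and Markov's inequality completes the proof.
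\end{proof}

We have $\mathcal D^2\le J^2\Ent(K,\eps/8)$ and $J\lesssim L$. This finishes the proof of Theorem~\ref{T:convex}.

\subsection{Sparse signals}\label{S:sparse}
It remains to prove Corollary~\ref{C:sparse}. For $1\le k\le n'$ there are at least $\exp(ck\log(en'/k))$ unit $k$-sparse vectors in $\R^{n'}$ at mutual Euclidean distance at least $\frac12$, with $c>0$ absolute. This is the Gilbert--Varshamov bound, applied to supports if $k\le n'/8$ and to signs otherwise. We take $n'=n-1$ and use these vectors as the directions of a star centered at $e_n$.

For (i), take $k=s-1$ and $r=\frac1{10}$. The star lies in $\Sp^{n-1}_s$ and has $\log M\gtrsim s\log(en/s)$, so Proposition~\ref{P:star} gives the lower bound. The set $\Sp^{n-1}_s$ is connected and the directions are $\frac18$-separated. So for $\sigma\le1$, Theorem~\ref{T:connected} with $r=\frac18$ gives the bound with $L^2$. For the upper bound, a volume comparison gives $N(\Sp^{n-1}_s,r)\le\binom ns(2/r)^s$. Hence $\mathcal D^2\lesssim s\log(en/s)$, and Proposition~\ref{P:upper} applies.

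For (ii), take $r=C_2\eps$ and $k=\lfloor s/(2\pi r)^2\rfloor\le n-1$. Every point of the star has $\ell_1$ norm at most $1+\pi r\sqrt k\le\sqrt s$. Here $R=C_2$ is a constant, and for small $\eps$ we have $r\le\frac1{10}$ and $M\ge R^3$. Proposition~\ref{P:star} gives
\[m_\sigma(K,\delta)\gtrsim\frac{rk\log(en/k)}{\kappa\delta^2}\gtrsim\frac{s\log(e\eps^2n/s)}{\kappa^2\delta^3}.\]

For the upper bound we use Maurey's sampling argument \cite[Theorem 0.0.2]{Ve}. For any $k\ge1$, every point of $K$ is within Euclidean distance $2\sqrt{s/k}$ of an average of $k$ of the points $\pm\sqrt s\,e_i$, and there are at most $\binom{2n+k}k$ such averages. Taking $k=\lceil4s/r^2\rceil$ gives
\[\log N(K,r)\lesssim sr^{-2}\log(e+r^2n/s)\qquad(0<r\le1).\]
The resulting bound on $\mathcal D$ is dominated by its last term, so $\mathcal D^2\lesssim\eps^{-1}s\log(e\eps^2n/s)$. Proposition~\ref{P:upper} gives the matching upper bound. \qed

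\end{document}
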